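# Two Chains Are Enough: A Short Proof of the Minimax Bound for Cold-Start Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**Cold-Start Active Learning** (CSAL) chooses all of its queries before any label is seen. Zhu et al. (2026) showed that its minimax risk over Lipschitz tasks is controlled by the quantization cost of the feature distribution, and that their selector ε-AS attains the resulting rate. We give a shorter, self-contained proof of the whole theorem. First, we reduce it to two chains of elementary inequalities. Second, we obtain both the rate and the guarantee for ε-AS by substituting into the upper chain. The rate then needs neither the hypothesis that a good selector exists nor any statistical assumption, and the lower bound improves by a factor of four. Third, we give short proofs of the two companion theorems of Zhu et al. An optional refinement determines the best universal constants in the minimax bound.

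## I. Introduction

When labels are costly and no task model is available, queries must be chosen from unlabeled features alone. It is natural to ask how much $b$ such queries can reveal about an unknown task.

Zhu et al. (2026) answer this in terms of $m_P(b)$, the least average cosine cost of representing the feature distribution $P$ by $b$ anchors. Their Theorem 2 bounds the minimax risk over $L$-Lipschitz tasks by

$$
\tfrac12L^2m_P(b)\le \mathcal R_b^\star(P)\le 2\kappa_qL^2m_P(b).\tag{1}
$$

The upper bound assumes a query set of cost at most $\kappa_qm_P(b)$. The full statement, given in their appendix, adds a budget rate and shows that ε-AS produces such a set with high probability. We take this as their main theorem, since it connects selection to prediction. Their other two theorems describe existing selectors as transport problems and characterize the temperature of ε-AS. We prove all three and keep their numbering.

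In the original argument, the only good selector exhibited is ε-AS. Reaching it takes a sampled pool, uniform convergence, approximate clustering and a localization assumption on the decoder. The minimax rate needs none of these. One inequality bounds the risk of any queries by the cost of a set of anchors and the distance from those anchors to the queries. Nearest support points then give the rate, and decoded pool points give the guarantee for ε-AS.

Our contributions are the following:

1. We prove the full minimax theorem in four short steps, with no auxiliary lemma (Appendix C.2). No constant is weakened, and the selector hypothesis is removed from the rate.
2. We shorten the proofs of the subsumption and temperature theorems.
3. We show separately that $2L^2m_P(b)\le\mathcal R_b^\star(P)\le4L^2m_P(b)$ for every $P$, and that both constants are best possible.

## II. Related Work

**Cold-Start Active Learning.** TypiClust (Hacohen et al. 2022), ProbCover (Yehuda et al. 2022) and ActiveFT (Xie et al. 2023) select by local density, coverage and learned prototypes, respectively. Bae et al. (2024) generalize the coverage objective. The framework, the ε-AS algorithm, the assumptions and the original forms of Theorems 1–3 are due to Zhu et al. (2026). Theirs is the only earlier proof of the full minimax theorem that we know. We keep their idea of comparing a point with the query of its nearest anchor, and their use of the standard empirical-minimization estimate.

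**Optimal Recovery.** Fooling a learner with plus and minus the distance to its sample is classical. Krieg and Ullrich (2026, Section 2, Eq. (2.8)) use this pair to compute the exact error of a fixed sample on the circle, and credit the resulting optimal error to Sukharev. Our Theorem 2(i) is that argument for a general $P$. Liu (2026, Section 6) combines a truncated pair with nearest-neighbor prediction to obtain quantization rates. Dereich et al. (2006) relate quantization to the integration of Lipschitz functionals.

**Clustering Geometry.** Moving centers to the nearest admissible points is a standard device; see, for example, Bhattacharya et al. (2025, proof of Lemma 15.7). In Euclidean $k$-means, restricting centers to data points loses at most a factor of two (see Bercea et al. 2018, Lemma 21). Carmel and Krauthgamer (2026, Appendix D.2) expand the cost of centers displaced from a Euclidean optimum. Proposition 4 is a spherical counterpart for arbitrary anchors, using the normalized centroids of Dhillon and Modha (2001).

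**Optimal Transport for Selection.** Transport with a free target marginal is well known to reduce to nearest-point assignment (Canas and Rosasco 2012, Lemma 3.1). This also underlies the subsumption proof of Zhu et al. Hajal et al. (2026) give transport formulations of ProbCover and $k$-medoids.

None of these results is assumed in our proofs.

## III. Preliminaries

**Roadmap.** We fix the geometry, then the prediction problem, and finally the transport notation.

**Geometric resolution.** Let $P$ be a Borel probability measure on the unit sphere $\mathbb S\subset\mathbb R^D$, with compact support $X$. Expectations are over $z\sim P$. Put

$$
d(z,y)=\|z-y\|,\qquad C(z,y)=1-\langle z,y\rangle=\tfrac12d(z,y)^2 .
$$

For anchors $\mu=(\mu_1,\dots,\mu_b)\in\mathbb S^b$, define

$$
Q_P(\mu)=\mathbb E\min_kC(z,\mu_k),\qquad m=m_P(b)=\inf_{\mu}Q_P(\mu).
$$

Let $k(z)$ be the smallest index of an anchor nearest to $z$, and let $p_k=P(k(z)=k)$. The *displacement* from $\mu$ to a tuple $S=(s_1,\dots,s_b)$ is

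$$
\Delta(\mu,S)=\mathbb E\,C(\mu_{k(z)},s_{k(z)})=\sum_kp_k\,C(\mu_k,s_k).
$$

**Problem setup.** Fix $L>0$. A *task* is an $L$-Lipschitz function $f:X\to\mathbb R$. A *query set* is a nonempty $S\subseteq X$ with at most $b$ points. We list it as a $b$-tuple, repeating points if necessary. A deterministic learner $\mathcal L$ maps $(S,f|_S)$ to a measurable predictor $\widehat f$. Define

$$
\mathcal R(S,\mathcal L)=\sup_f\mathbb E\big(\widehat f(z)-f(z)\big)^2,\qquad
\mathcal R_b^\star(P)=\inf_{S,\mathcal L}\mathcal R(S,\mathcal L).
$$

The learner $\mathrm{NN}$ copies the label of the first nearest query. For random $S$, the risk is evaluated at the realized set, as in Zhu et al. Let $b_\eta$ be the least budget with $\mathcal R_b^\star(P)\le\eta$.

**Transport constraints.** For a pool $z_1,\dots,z_n\in\mathbb S$ with $2\le b\le n$, let $\Pi^{\mathrm{sr}}$ consist of the nonnegative $n\times b$ matrices with row sums $1/n$. Let $\Pi\subseteq\Pi^{\mathrm{sr}}$ consist of those with column sums $1/b$. Write $\mathrm{KL}(\pi)=\sum_{i,k}\pi_{ik}\log(nb\,\pi_{ik})$.

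**The ε-AS selector.** Let $Q_n$ be $Q_P$ with the pool average in place of $\mathbb E$. A clustering routine returns anchors $\widehat\mu\in\mathbb S^b$, and we put $\widehat m=Q_n(\widehat\mu)$. For $t>0$, the selector minimizes $\langle\pi,C\rangle+\varepsilon\,\mathrm{KL}(\pi)$ over $\Pi$, where $C_{ik}=C(z_i,\widehat\mu_k)$ and $\varepsilon=t\widehat m$. Each anchor $k$ in turn then claims the unclaimed pool point $s_k(t)$ with the largest $\pi_{ik}$. If $\widehat m=0$, set $s_k(t)=z_k$. Write $\widehat S_t=(s_1(t),\dots,s_b(t))$. One fixed index order breaks all ties.

## IV. Transport Selection and Minimax Resolution

**Roadmap.** We state the subsumption theorem and then the main theorem. The assumptions are listed in Appendix B, and all proofs are in Appendix C.

**The transport program.** Given a variable $\theta$, a cost matrix $C_\theta$, a set of plans and an energy $\Omega$, the *reduced objective* is

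$$
\min_\pi\big\{\langle\pi,C_\theta\rangle+\varepsilon\,\mathrm{KL}(\pi)\big\}+\Omega(\theta).
$$

A decoder turns a solution into queries. The program *subsumes* a method if it has the same variables and selection rule, and its reduced objective is a positive affine transform of the objective that the method minimizes. For a greedy method, this is required at each step. The three methods, as specified by Zhu et al., are as follows.

- **TypiClust** clusters the pool indices into nonempty cells $V_1,\dots,V_b$. Let $\ell_i$ be the mean distance from $z_i$ to its nearest neighbors in its cell, using at most 20, with $\ell_i=0$ for a singleton. The method maximizes $1/\ell_i\in(0,\infty]$ in each cell.
- **ProbCover** greedily maximizes $F_\delta(I)$, the fraction of the pool at distance less than $\delta$ from some $z_j$ with $j\in I$. It adds $b$ distinct indices, one at a time.
- **ActiveFT** minimizes $\mathcal L_{\mathrm{AFT}}$ below over $\theta\in\mathbb S^b$, with $\tau,\lambda>0$. Each prototype in turn then takes its nearest unselected pool point.

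$$
\mathcal L_{\mathrm{AFT}}(\theta)=-\frac1{n\tau}\sum_i\max_k\langle z_i,\theta_k\rangle+\frac{\Omega_{\mathrm A}(\theta)}\tau,\qquad
\Omega_{\mathrm A}(\theta)=\frac{\lambda\tau}b\sum_k\log\sum_{l\ne k}e^{\langle\theta_k,\theta_l\rangle/\tau}.
$$

*Table 1: The realizations of Zhu et al., all with $\varepsilon=0$.*

| Method | Variables | Plans | $C_{ik}$ | $\Omega$ | Decoder |
|---|---|---|---|---|---|
| TypiClust | $j_k\in V_k$ | $\Pi$ | $\ell_{j_k}$ | $0$ | identity |
| ProbCover | $I=\{j_1,\dots,j_b\}$ | $\Pi^{\mathrm{sr}}$ | $\mathbf 1\{d(z_i,z_{j_k})\ge\delta\}$ | $0$ | greedy |
| ActiveFT | $\theta\in\mathbb S^b$ | $\Pi^{\mathrm{sr}}$ | $C(z_i,\theta_k)$ | $\Omega_{\mathrm A}$ | nearest unselected |

> **Theorem 1 (Subsumption).** For every pool and $2\le b\le n$, the realizations in Table 1 subsume TypiClust, ProbCover and ActiveFT. Each greedy step of ProbCover exactly minimizes a reduced objective. The realization with fixed anchors, cosine cost, plans $\Pi$ and $\Omega=0$ is ε-AS.

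**Minimax risk.** We now state the main theorem.

> **Theorem 2 (Cold-start minimax resolution).**
>
> (i) For every $P$, every query set $S$ and every learner $\mathcal L$,
> $$\mathcal R(S,\mathcal L)\ge\mathcal R(S,\mathrm{NN})=2L^2Q_P(S)\ge2L^2m .$$
> In particular, $Q_P(S)\le\kappa_qm$ implies $\mathcal R_b^\star(P)\le\mathcal R(S,\mathrm{NN})\le2\kappa_qL^2m$.
>
> (ii) For every $P$, we have $2L^2m\le\mathcal R_b^\star(P)\le8L^2m$.
>
> (iii) Under Assumption B.2, $\mathcal R_b^\star(P)=\Theta(b^{-2/d_{\mathrm{int}}})$. If that assumption holds for all large $b$, then $b_\eta=\Theta(\eta^{-d_{\mathrm{int}}/2})$ as $\eta\downarrow0$.
>
> (iv) Under Assumptions B.1 and B.3–B.6, for every fixed $\kappa_q>(1+\sqrt{\kappa_d})^2$,
> $$\Pr\Big[\sup_{t\in[t_-,t_+]}Q_P(\widehat S_t)\le\kappa_qm\Big]\longrightarrow1 .$$
> If Assumption B.2 also holds, then $\mathcal R(\widehat S_t,\mathrm{NN})=\Theta_p(b^{-2/d_{\mathrm{int}}})$, uniformly in $t\in[t_-,t_+]$.

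This contains both the main-text and the appendix versions of the original theorem. Part (i) implies (1). Part (iii) is the original rate without its selector hypothesis. Part (iv) covers the original range $\kappa_q>2(1+\kappa_d)$, because $(1+\sqrt{\kappa_d})^2\le2(1+\kappa_d)$.

The lower bound comes from two opposite tasks that vanish on $S$. All the upper bounds come from

$$
\mathcal R(S,\mathrm{NN})\le2L^2Q_P(S)\le2L^2\Big(\sqrt{Q_P(\mu)}+\sqrt{\Delta(\mu,S)}\Big)^2,\tag{2}
$$

which is the triangle inequality along the path from a point to its anchor and on to that anchor's query.

## V. The Adaptive Temperature

**Scale rules.** Fix $c>0$. A family $T_n:\mathbb R_+^n\to\mathbb R_+$ is *admissible* if it is permutation invariant and positively homogeneous, has $T_1(1)=c$, and satisfies

$$
(n+q)\,T_{n+q}(x\oplus y)=nT_n(x)+qT_q(y),
$$

where $\oplus$ denotes concatenation.

**Calibration.** For $A,\lambda,\kappa,m>0$, the calibration game of Zhu et al. weighs an entropic bias against the instability of a near tie. Its objective is

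$$
J_m(\varepsilon)=\max\Big\{\frac{Am}{1+e^{m/\varepsilon}},\ \lambda m\tanh\frac{\kappa m}{2\varepsilon}\Big\},\qquad \varepsilon>0 .
$$

> **Theorem 3 (Calibrated temperature).**
>
> (i) The only admissible rule is $c$ times the mean. On the closest-anchor costs it gives $\varepsilon^\star=c\widehat m$. If $\widehat m>0$, a positive rescaling of the costs changes neither the resulting plan nor the selection.
>
> (ii) $J_m$ has a unique minimizer $c_{\mathrm{can}}m$, where $c_{\mathrm{can}}>0$ depends only on $A,\lambda,\kappa$.
>
> (iii) Under Assumptions B.1 and B.3–B.5, $\varepsilon^\star/m\to c$ in probability. Adding Assumption B.2 gives $\varepsilon^\star=\Theta_p(b^{-2/d_{\mathrm{int}}})$. If Assumption B.6 also holds and $c\in[t_-,t_+]$, then ε-AS with nearest-neighbor readout attains the minimax rate in probability.

## VI. Discussion

**What is simpler.** Table 2 compares the arguments. The main saving is that (2) serves both the minimax rate and the algorithm, so the former no longer depends on the latter.

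*Table 2: Comparison of the proofs.*

| Step | Zhu et al. (2026) | Here |
|---|---|---|
| Lower bound | Asymmetric tasks and a completed square; constant $1/2$ | Classical symmetric tasks; constant $2$ |
| Anchors to queries | Separate transfer lemma | Last link of the upper chain |
| Selector attaining the rate | Assumed, or supplied by ε-AS under five assumptions | Nearest support points, with no assumption |
| Guarantee for ε-AS | Transfer lemma, with a proof that $\widehat m>0$ | Substitution in (2) |
| Greedy step in Theorem 1 | New residual cost matrix and a second computation | Repeated columns in the same formula |

The ingredients are standard, and we do not shorten the classical argument behind Theorem 2(i). Our claim of simplicity concerns the complete theorem. The classical identity alone does not compare admissible queries with free anchors, so it gives none of the upper bounds in (ii)–(iv).

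**Sharp constants.** The triangle inequality in (2) remains valid after $m$ is subtracted from both quantization costs. This refinement is not needed for Theorems 1–3.

> **Proposition 4 (Excess cost).** For all $\mu,S\in\mathbb S^b$,
> $$\sqrt{Q_P(S)-m}\le\sqrt{Q_P(\mu)-m}+\sqrt{\Delta(\mu,S)}.\tag{3}$$
> Consequently, $2L^2m\le\mathcal R_b^\star(P)\le4L^2m$, and neither universal constant can be improved. Moreover, Theorem 2(iv) holds for every fixed $\kappa_q>1+\kappa_d$.

## VII. Conclusion

The cold-start minimax theorem follows from a symmetric pair of tasks and the triangle inequality. For every feature distribution, the quantization cost determines the minimax risk to within a factor of two. Statistical assumptions enter only when a particular pool-based selector is analyzed. As in the original work, the guarantee for ε-AS remains conditional on its queries staying near their anchors.

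## Appendix A. Overview and Logical Dependencies

| Result | Assumptions | Earlier steps used |
|---|---|---|
| Theorem 1 | None | None |
| Theorem 2(i), (ii) | None | None |
| Theorem 2(iii) | B.2 | Part (ii) |
| Theorem 2(iv) | B.1, B.3–B.6; B.2 for the rate | Part (i) and (2) |
| Theorem 3(i), (ii) | None | None |
| Theorem 3(iii) | As stated there | Step 4 of Appendix C.2 |
| Proposition 4 | None, except for its last claim | Appendix C.2 |

## Appendix B. Assumptions and Their Roles

These are the six assumptions of Zhu et al., in our notation.

**Assumption B.1 (Nondegeneracy).** The spherical distribution $P$ is not carried by $b$ or fewer points.

**Assumption B.2 (Scaling).** There are constants $c_1,c_2,d_{\mathrm{int}}>0$ such that $c_1b^{-2/d_{\mathrm{int}}}\le m_P(b)\le c_2b^{-2/d_{\mathrm{int}}}$ for the budgets considered.

**Assumption B.3 (Sampling).** The pool is drawn from $P^n$, independently of the clustering initialization. Limits are taken as $n\to\infty$ with $2\le b=b_n\le n$, and with $b_n\to\infty$ in rate statements.

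**Assumption B.4 (Uniform accuracy).** For a deterministic $r=r_{n,b}\ge0$ with $r/m\to0$, we have $\sup_\mu|Q_n(\mu)-Q_P(\mu)|\le r$ with probability tending to one.

**Assumption B.5 (Approximate clustering).** For a deterministic $\xi=\xi_{n,b}\ge0$ with $\xi/m\to0$, we have $Q_n(\widehat\mu)\le\inf_\mu Q_n(\mu)+\xi$ with probability tending to one.

**Assumption B.6 (Local decoding).** For constants $0<t_-<t_+$ and $\kappa_d\ge0$, we have $\sup_{t\in[t_-,t_+]}\Delta(\widehat\mu,\widehat S_t)\le\kappa_dm$ with probability tending to one.

Assumption B.1 ensures $m>0$: the continuous function $Q_P$ attains its minimum on $\mathbb S^b$, and vanishes only when the anchors carry $P$. Assumption B.6 is the only property of the transport plan used in Theorem 2.

## Appendix C. Proofs

### C.1 Proof of Theorem 1

For $\pi\in\Pi^{\mathrm{sr}}$, the rows of $n\pi$ are arbitrary probability vectors. Hence

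$$
\min_{\pi\in\Pi^{\mathrm{sr}}}\langle\pi,C\rangle=\frac1n\sum_i\min_kC_{ik}.\tag{4}
$$

**TypiClust.** Every balanced plan has cost $b^{-1}\sum_k\ell_{j_k}$. Minimizing this means minimizing $\ell_j$, or equivalently maximizing $1/\ell_j$, in each cell.

**ProbCover.** The minimum of row $i$ is $0$ if $z_i$ is covered and $1$ otherwise. So (4) equals $1-F_\delta(\{j_1,\dots,j_b\})$, even when indices repeat. At greedy step $t$, use the tuple $(j_1,\dots,j_{t-1},j,\dots,j)$, with $j$ ranging over the unselected indices. The reduced objective is then a constant minus the coverage gain of $j$, so its minimizers are the greedy choices.

**ActiveFT.** The minimum of row $i$ is $1-\max_k\langle z_i,\theta_k\rangle$. Adding $\Omega_{\mathrm A}$ to (4) gives $1+\tau\mathcal L_{\mathrm{AFT}}$.

In each case the minimizers agree, and the decoder and tie order are those of the method. The statement about ε-AS is its definition. ∎

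### C.2 Proof of Theorem 2

**Step 1: the lower chain.** Fix a query set $S$ and put $h(z)=L\min_kd(z,s_k)$, so that $\mathbb Eh^2=2L^2Q_P(S)$. A minimum of $L$-Lipschitz functions is $L$-Lipschitz, so $h$ and $-h$ are tasks. Both vanish on $S$, so any learner returns the same predictor $g$ for both. Therefore

$$
\mathcal R(S,\mathcal L)\ge\tfrac12\mathbb E\big[(g-h)^2+(g+h)^2\big]=\mathbb E[g^2+h^2]\ge2L^2Q_P(S)\ge2L^2m .
$$

**Step 2: the upper chain.** For any task $f$, any anchors $\mu$ and any $z\in X$, the nearest-neighbor predictor satisfies

$$
|\widehat f(z)-f(z)|\le h(z)\le L\,d(z,\mu_{k(z)})+L\,d(\mu_{k(z)},s_{k(z)}).
$$

Taking $L^2(P)$ norms and squaring gives (2). Together with Step 1, this proves (i).

**Step 3: substitute nearest support points.** Given $\mu$, let $s_k$ be a point of $X$ nearest to $\mu_k$. Then $C(\mu_{k(z)},s_{k(z)})\le C(\mu_{k(z)},z)$ for every $z\in X$, so $\Delta(\mu,S)\le Q_P(\mu)$. Now (2) gives $\mathcal R_b^\star(P)\le8L^2Q_P(\mu)$. Taking the infimum over $\mu$ proves (ii), and hence the risk rate in (iii).

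Within the range of Assumption B.2, part (ii) shows that risk at most $\eta$ requires $b\ge(2L^2c_1/\eta)^{d_{\mathrm{int}}/2}$ and is ensured by $b\ge(8L^2c_2/\eta)^{d_{\mathrm{int}}/2}$. If the range contains all $b\ge b_0$, then smaller budgets fail once $\eta<\mathcal R^\star_{b_0}(P)$, because $\mathcal R_b^\star(P)$ is nonincreasing. This gives the rate of $b_\eta$.

**Step 4: substitute decoded points.** Almost surely the pool lies in $X$, so every $\widehat S_t$ is a query set. With probability tending to one, the events in Assumptions B.4–B.6 all hold. On these events,

$$
Q_P(\widehat\mu)\le Q_n(\widehat\mu)+r\le\inf_\mu Q_n(\mu)+r+\xi\le m+2r+\xi .\tag{5}
$$

Thus (2) gives

$$
\sup_{t\in[t_-,t_+]}\frac{Q_P(\widehat S_t)}m\le\Big(\sqrt{1+(2r+\xi)/m}+\sqrt{\kappa_d}\Big)^2\longrightarrow(1+\sqrt{\kappa_d})^2<\kappa_q .
$$

This is the first claim of (iv). By (i), all the risks $\mathcal R(\widehat S_t,\mathrm{NN})$ then lie between $2L^2m$ and $2\kappa_qL^2m$, and Assumption B.2 gives the second claim. ∎

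### C.3 Proof of Theorem 3

The argument condenses that of Zhu et al.

**Step 1: the scale rule.** The quantity $nT_n$ is additive under concatenation, so $nT_n(x)=\sum_iT_1(x_i)$. Homogeneity gives $T_1(x)=cx$, including at $x=0$, where $T_1(0)=2T_1(0)$. Conversely, $c$ times the mean is admissible.

Multiplying the costs by $s>0$ multiplies $\varepsilon^\star$, and hence the whole entropic objective, by $s$. Its minimizer on the compact convex set $\Pi$ is unique by strict convexity. The plan and the selection are therefore unchanged.

**Step 2: the game.** We first check the two terms of $J_m$. Take a $2\times2$ problem with uniform marginals, diagonal cost $0$ and off-diagonal cost $\gamma$. A plan with total off-diagonal mass $x$ has objective

$$
\gamma x+\varepsilon\big[x\log x+(1-x)\log(1-x)+\log2\big].
$$

This is strictly convex and stationary at $x=1/(1+e^{\gamma/\varepsilon})$. For $\gamma=m$, the transport cost $mx$ is the bias term. Exchanging the diagonal and off-diagonal costs moves the plan by $1-2x=\tanh\frac{\gamma}{2\varepsilon}$ in total variation. For $\gamma=\kappa m$, with weight $\lambda m$, this is the instability term.

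Now $J_m(tm)/m$ is the maximum of $A/(1+e^{1/t})$ and $\lambda\tanh\frac{\kappa}{2t}$. Both are continuous on $(0,\infty)$. The first increases strictly from $0$ to $A/2$, and the second decreases strictly from $\lambda$ to $0$. They cross exactly once, and their maximum is uniquely minimized at the crossing $c_{\mathrm{can}}$.

**Step 3: consistency.** On the events in Assumptions B.4 and B.5, the chain (5) and $Q_P(\widehat\mu)\ge m$ give $m-r\le\widehat m\le m+r+\xi$. Hence $\varepsilon^\star/m\to c$ in probability, and Assumption B.2 gives the order of $\varepsilon^\star$. The last claim is Theorem 2(iv) at $t=c$. ∎

### C.4 Proof of Proposition 4

**The inequality.** Keep the cells of $\mu$ fixed. Write $\mathbb E[z\,\mathbf 1\{k(z)=k\}]=\beta_kw_k$, with $w_k\in\mathbb S$ and $0\le\beta_k\le p_k$. For $y\in\mathbb S^b$, put

$$
G(y):=\mathbb E\,C(z,y_{k(z)})=1-\sum_k\beta_k\langle w_k,y_k\rangle=G(w)+\frac12\sum_k\beta_k\|y_k-w_k\|^2 .
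$$

We have $G\ge Q_P\ge m$ and $G(\mu)=Q_P(\mu)$. Thus $\sqrt{G(y)-m}$ is the Euclidean length of the vector

$$
\Big(\sqrt{G(w)-m},\ \sqrt{\beta_1/2}\,(y_1-w_1),\ \dots,\ \sqrt{\beta_b/2}\,(y_b-w_b)\Big).
$$

The vectors for $y=S$ and $y=\mu$ are at squared distance $\sum_k\beta_kC(\mu_k,s_k)\le\Delta(\mu,S)$. The triangle inequality gives (3).

**The consequences.** For the queries in Step 3 of Appendix C.2, inequality (3) gives

$$
Q_P(S)\le m+\Big(\sqrt{Q_P(\mu)-m}+\sqrt{Q_P(\mu)}\Big)^2 .
$$

The right side tends to $2m$ as $Q_P(\mu)\downarrow m$, so Theorem 2(i) gives $\mathcal R_b^\star(P)\le4L^2m$. On the events in Step 4, inequalities (3) and (5) give, uniformly in $t\in[t_-,t_+]$,

$$
Q_P(\widehat S_t)\le m+\big(\sqrt{2r+\xi}+\sqrt{\kappa_dm}\big)^2=(1+\kappa_d+o(1))\,m .
$$

**Sharpness.** If $P$ is uniform on the circle, every anchor is an admissible query, so $\mathcal R_b^\star(P)=2L^2m>0$.

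For the upper constant, take $b=1$ and put mass $1/2$ at each of the angles $\pm\alpha$, where $0<\alpha<\pi/2$. Then $m=1-\cos\alpha$, while either admissible query has cost $\tfrac12(1-\cos2\alpha)=(1+\cos\alpha)m$. Hence $\mathcal R_1^\star(P)/(L^2m)=2(1+\cos\alpha)$, which tends to $4$ as $\alpha\downarrow0$. ∎
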